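# Without Strict Complementarity, the Hessian Shift Can Steer Newton-KKT Interior-Point Methods into Strict Saddles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine-scaling and barrier Newton-KKT methods of Absil and Tits convexify an indefinite quadratic program by a multiple of the identity computed from a leftmost eigenvalue. It is shown that this shift can act as a feedback controller that stabilizes the approach to a saddle point. For either method, there are bound-constrained problems on which an open set of initial primal-dual pairs leads to a KKT point that strictly *maximizes* the objective over its face, which may have any prescribed dimension. The parameters are arbitrary, apart from a discrete set of values of one parameter of the barrier method. For the affine-scaling method, with its published parameter values and multiplier initialization, problems on polytopes are constructed for which such failure has probability arbitrarily close to one under a uniformly drawn initial point. All these problems satisfy the assumptions of the global convergence theory, but two active constraints have zero multipliers at the limit. Under strict complementarity and linear independence, by contrast, the initial pairs from which the affine-scaling method remains near a strict saddle form a null set.

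**Key words.** interior-point algorithms, indefinite quadratic programming, Newton-KKT, Hessian modification, strict saddle points

## 1 Introduction

We are concerned with the local solution of

$$(P)\qquad \text{minimize } f(x):=\tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{s.t. } Ax\le b,\quad x\in\mathbb R^n,$$

where $H$ is symmetric and indefinite. The *reduced Hessian* at a Karush-Kuhn-Tucker (KKT) point is the restriction of $H$ to the null space of all active constraints. We call the point a *strict saddle* if this restriction has a negative eigenvalue. Such a point violates even the weak second order necessary condition.

Interior methods that solve trust-region subproblems exclude strict saddles under various assumptions [Ye92, CL99, Tse04]. The two Newton-KKT algorithms of Absil and Tits [AT07], which descend from [PTH88, TWB+03], solve linear systems instead. They obtain descent by adding to $H$ a shift, computed from an eigenvalue and refreshed only occasionally. Their accumulation points are KKT points when the active gradients are linearly independent and the stationary points are isolated. The rate analysis in [AT07] further assumes strict complementarity and that the limit is a local minimizer. The last assumption is defended there by the instability of other limits.

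Results on other methods support that defense. Gradient descent with small steps avoids strict saddles from almost every initial point [LPP+19]; see [MB26] for varying step sizes. So does the multiplicative weights method with small steps on a product of simplices, with no need for strict complementarity [PPW18]. On the negative side, interior methods can miss local minimizers [GT99, TY02], and Nouiehed, Lee and Razaviyayn [NLR18] showed that projected gradient descent can converge to a non-minimizer from an open set. Their example is the closest to ours that we know of. Its limit, however, is a strict local *minimizer* on its face, so it is not a strict saddle in the present sense.

In this paper we ask whether the shift can itself remove the instability. The shift depends on the multiplier estimates, which depend on the primal iterate, whose next value depends on the shift. This is a feedback loop. We show that the loop can be tuned through the entries of $H$, by classical pole assignment [Won67], so as to stabilize any number of directions of negative curvature.

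As a first contribution, we prove that any list of distinct nonzero numbers is the spectrum of the reduced Hessian at a KKT point that attracts an open set of initial pairs (Theorems 4.2 and 5.2). Three constraints are active, two of them with zero multipliers. For the barrier algorithm, a discrete set of values of one parameter is excluded.

Second, for the affine-scaling algorithm as implemented in [AT07], the initial points attracted by such a saddle can fill all but an arbitrarily small fraction of the feasible polytope (Theorem 4.3). No descent method can fail in this way with probability one, since the points lower than the saddle have positive volume.

Third, for the same algorithm, we show that the local phenomenon disappears under strict complementarity (Theorem 4.4). This confirms, locally, the remark in [AT07] in the setting in which it was made.

The algorithms are recalled in Section 2. Section 3 studies a rescaled model of the iteration. The affine-scaling algorithm is analyzed in Section 4 and the barrier algorithm in Section 5. Section 6 gives an example in four variables, and Section 7 concludes. Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean norm, and $e$ is a vector of ones.

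## 2 Problem Definition and Algorithm Statement

Let $a_i^T$ be the $i$th row of $A$, let $s_i(x):=b_i-\langle a_i,x\rangle$, and let $I(x)$ be the active set at $x$. The global convergence theorems of [AT07] rest on the following.

**Assumption 1** *At every feasible $x$, the vectors $a_i$, $i\in I(x)$, are linearly independent.*

**Assumption 2** *The feasible points at which $\nabla f$ is a linear combination of the active $a_i$ are isolated.*

We now restate Algorithms A1 (affine scaling) and A2 (barrier) of [AT07] for indefinite $H$, with the shift rule of [AT07, Section 5]. Write $\pi_i^k:=z_i^k/s_i(x^k)$.

**Algorithms A1 and A2.**

*Parameters.* $\beta\in(0,1)$; $\underline z,z_{\rm u},\sigma>0$; $\gamma>1$. For A2, also $\underline z<1$, $\theta\in(0,1)$, $\overline\varphi>0$, $\nu>2$, $\psi\in(1,2)$.

*Data.* A strictly feasible $x^0$, and $z^0>0$.

*Step 1. Shift.* Iteration $0$ is a *refresh*. For $k>0$, let $j$ be the latest earlier refresh and let $\overline I:=\{i:\pi_i^j\ge1\}$. Iteration $k$ is a refresh if

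- $\pi_i^k\le\pi_i^j/\gamma$ for some $i\in\overline I$, or
- $h^j\neq0$, and either $\overline I=\emptyset$ or $\pi_i^k\ge\gamma\pi_i^j$ for some $i\in\overline I$.

At a refresh, set

$$\lambda:=\lambda_{\min}\Big(H+\frac1\gamma\sum_{i:\,\pi_i^k\ge1}\pi_i^ka_ia_i^T\Big),\qquad h^k:=\max\{0,\ \sigma-\lambda,\ -2\lambda\}.\tag{1}$$

Otherwise set $h^k:=h^{k-1}$.

*Step 2. Search direction.* Solve

$$(H+h^kI)\Delta x+A^T\zeta=-\nabla f(x^k),\qquad s_i(x^k)\zeta_i=z_i^k\langle a_i,\Delta x\rangle+\mu^k\quad\forall i.\tag{2}$$

Let $(\Delta x^{\rm a},\zeta^{\rm a})$ be the solution for $\mu^k=0$, and stop if $\Delta x^{\rm a}=0$. In A1, $\mu^k:=0$. In A2, $\mu^k:=\varphi^k\|\Delta x^{\rm a}\|^\nu\min_iz_i^k$, where $\varphi^k$ is the largest number in $(0,\overline\varphi]$ for which

$$\mu^k\sum_i\zeta_i^{\rm a}/z_i^k\le(1-\theta)|\langle\nabla f(x^k),\Delta x^{\rm a}\rangle|.\tag{3}$$

*Step 3. Updates.* With $\bar t$ the largest feasible step along $\Delta x$, set

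$$t:=\min\{1,\max\{\beta\bar t,\ \bar t-\|\Delta x\|\}\}.$$

In A2, if $\langle\Delta x,H\Delta x\rangle>0$, also cap $t$ at $\psi|\langle\nabla f(x^k),\Delta x\rangle|/\langle\Delta x,H\Delta x\rangle$. Set

$$x^{k+1}:=x^k+t\Delta x,\qquad z_i^{k+1}:=\min\{\max\{\underline z^k,\zeta_i\},z_{\rm u}\},$$

where $\underline z^k:=\min\{\|\Delta x\|^2+\|\min\{\zeta,0\}\|^2,\underline z\}$ will be called the *floor*. □

The experiments in [AT07] use $\underline z=10^{-4}$, $z_{\rm u}=10^{15}$, $\sigma=10^{-5}$, $\gamma=10^3$, $\nu=3$, and

$$z_i^0:=\max\{0.1,z_i'\},\qquad z':=-(A^T)^\dagger\nabla f(x^0).\tag{4}$$

## 3 A Rescaled Iteration

Without strict complementarity, Newton steps typically halve the degenerate variables; see, e.g., [MW94]. We therefore magnify the $k$th iterate by $2^k$.

Take the objective $\frac12\langle w,Gw\rangle$ on $\mathbb R^N$, $N=r+2$, with constraints $w_1,w_2\ge0$. Put $u:=2^kw^k$, $q_i:=4^kz_i^kw_i^k$, $p:=(q,G)$, and

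$$D:=D(u,q):=\operatorname{diag}(q_1/u_1^2,\ q_2/u_2^2,\ 0,\dots,0).$$

A full affine-scaling step with shift $h$ and $z^{k+1}=\zeta$ reads

$$u^+=\Phi(u,p,h):=2(G+hI+D)^{-1}(hI+D)u,\qquad q_i^+=q_i\big(1-(u_i^+/u_i-1)^2\big).\tag{5}$$

Thus $q$ is conserved to first order near a fixed point. The model for (1) is

$$h(u,p):=-2\lambda_{\min}(G+D/\gamma).$$

Let $\Psi_l(u,p)$ be the result of applying $\Phi(\cdot,p,h)$ to $u$ a total of $l$ times, with $h$ frozen at $h(u,p)$.

We call $(u^*,p^*)$, with $u_1^*,u_2^*,q_1^*,q_2^*>0$, an *equilibrium* if the leftmost eigenvalue of $G^*+D^*/\gamma$ is simple, $h^*:=h(u^*,p^*)>0$, and

$$G^*u^*=(h^*I+D^*)u^*.\tag{6}$$

We write $d_1^*,d_2^*$ for the nonzero entries of $D^*$. At an equilibrium, $S:=G^*+h^*I+D^*\succeq\frac12h^*I$. Hence the maps $\Psi_l$ are smooth nearby, and (6) says that $\Psi_1$ fixes $u^*$.

Differentiating (5) with $p$ fixed, and using $\dot Du=-2D\dot u$, gives

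$$S\dot u^+=2h^*\dot u+u^*\dot h.\tag{7}$$

With $B:=2h^*S^{-1}$, the Jacobian $J_l:=\partial_u\Psi_l(u^*,p^*)$ therefore satisfies

$$J_1=B+S^{-1}u^*\nabla_uh^T,\qquad I-J_l=(I+B+\dots+B^{l-1})(I-J_1).\tag{8}$$

The equilibrium is *$P$-stable* if $J_P$ has spectral radius less than one.

If the trailing $r\times r$ block of $G^*$ has a negative eigenvalue, then $\lambda_{\min}(S)<h^*$, so $B$ has an eigenvalue larger than $2$. With a constant shift the equilibrium would thus be unstable. The first proposition shows that the rank-one term in (8) can undo this.

**Proposition 3.1** *Let $\gamma>1$, $\sigma>0$, $P\ge1$, and let $R$ be an $r\times r$ diagonal matrix with distinct entries. There is a $P$-stable equilibrium such that $G^*$ has trailing block $R$ and $\min\{d_1^*,d_2^*\}>h^*>2\sigma$.*

*Proof.* Multiplying $G$ and $q$ by a positive number multiplies $h$ and $D$ by that number and leaves $\Psi_l$ unchanged. It is therefore enough to assume $\|R\|<1/4$ and to obtain $h^*$ close to $1$ and $d_1^*,d_2^*>2$.

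For $K\in\mathbb R^r$, $\tau>0$ and $\epsilon>0$, to be chosen in that order, set

$$d_1:=\tfrac12(\gamma+1)\tau,\qquad d_2:=\gamma\tau,\qquad q:=(d_1,\epsilon^2d_2),$$

$$g:=(I-R)e,\qquad g':=g-\tfrac14(\gamma-1)K,\qquad g_0:=\tfrac32+(\gamma+1)\tau-\langle g',e\rangle,$$

$$G:=\begin{bmatrix}a&\epsilon g_0&g^T\\ \epsilon g_0&-\frac12-\tau&\epsilon g'^T\\ g&\epsilon g'&R\end{bmatrix},\qquad a:=1+d_1-\langle g,e\rangle .$$

Substitute $u=T\tilde u$, with $T:=\operatorname{diag}(1,\epsilon,1,\dots,1)$. Then $D=\operatorname{diag}(d_1/\tilde u_1^2,d_2/\tilde u_2^2,0,\dots,0)$, and in $\Phi$ the matrix $G$ is replaced by $T^{-1}GT$. The latter is polynomial in $\epsilon$, and its value at $\epsilon=0$ is

$$G^0:=\begin{bmatrix}a&0&g^T\\ g_0&-\frac12-\tau&g'^T\\ g&0&R\end{bmatrix}.$$

Consider $\epsilon=0$ and $\tilde u=e$. The second coordinate decouples in the symmetric matrix $G+D/\gamma$ and contributes the eigenvalue $-1/2$. For large $\tau$ all other eigenvalues are larger, because $a\to\infty$ and $R\succ-\frac14I$. Also, $G^0+I+D$ is, after a permutation, block triangular with positive definite diagonal blocks. Hence the transformed maps are smooth in $(\tilde u,\epsilon)$ near $(e,0)$. At $\epsilon=0$,

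$$h=1+2\tau-2\tau/\tilde u_2^2,$$

and $\tilde u=e$ is a fixed point, since $G^0e=(I+D)e$ there.

Write a perturbation of this fixed point as $(\alpha/\tau,\ \vartheta/(4\tau),\ y)$. At a refresh, $\dot h=\vartheta$. Equation (7) holds with $G^0$ in place of $G^*$. As $\tau\to\infty$, its coefficients in the new variables converge to those of the nonsingular system

$$\begin{aligned}(\gamma+1)\alpha^++\langle g,y^+\rangle&=\dot h,\\ (\gamma+1)\alpha^++\tfrac14(\gamma-1)\vartheta^++\langle g',y^+\rangle&=\dot h,\\ (R+I)y^+&=2y+\dot h\,e.\end{aligned}$$

Subtracting the first equation from the second gives $\vartheta^+=\langle K,y^+\rangle$.

Let $\Lambda:=2(R+I)^{-1}$ and $\tilde e:=\frac12(\Lambda+\dots+\Lambda^P)e$. After $P$ steps with $\dot h$ frozen at $\vartheta$, the limit system yields

$$y_P=\Lambda^Py+\vartheta\tilde e,\qquad\vartheta_P=\langle K,y_P\rangle,$$

and no output depends on $\alpha$. So the nonzero eigenvalues of the limit of $J_P$ are those of $\Lambda^P+\tilde eK^T$.

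The diagonal entries $l_j$ of $\Lambda^P$ are distinct, and $\tilde e>0$. Choose

$$K_j:=-\frac{l_j^{\,r}}{\tilde e_j\prod_{i\ne j}(l_j-l_i)}.$$

By partial fractions, the characteristic polynomial of $\Lambda^P+\tilde eK^T$ is

$$\prod_j(\lambda-l_j)\cdot\Big(1-\sum_j\frac{\tilde e_jK_j}{\lambda-l_j}\Big)=\lambda^r .$$

Now fix $\tau>2$ so large that $J_P$ has spectral radius less than one at $\epsilon=0$. By (8), $I-J_1$ is nonsingular. The implicit function theorem gives a fixed point of $\Psi_1$ for small $\epsilon>0$, and the required properties follow by continuity. □

The algorithms follow (5) only approximately, and their refreshes need not be regular at first. The next lemma allows for both. A set of nonnegative integers containing $0$ is an *$(L,P)$-schedule* if, for some $j^*\le L$, its elements from $j^*$ on are $j^*,j^*+P,j^*+2P,\dots$.

**Lemma 3.2** *Let $(u^*,p^*)$ be $P$-stable, and let $L\ge P$, $\kappa>0$, $\eta>0$. There is $\eta_0\in(0,\eta)$ with the following property. Suppose that $\|G-G^*\|\le\eta_0$ and $\|u^0-u^*\|+\|q^0-q^*\|\le\eta_0$. Put $p^k:=(q^k,G)$ and $\epsilon_k:=\eta_02^{-\kappa k}$. Suppose that, for all $k<\bar k$,*

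$$\begin{aligned}\|u^{k+1}-\Phi(u^k,p^k,h^k)\|&\le\epsilon_k,\\ \big|q_i^{k+1}-q_i^k\big(1-(u_i^{k+1}/u_i^k-1)^2\big)\big|&\le\epsilon_k\quad(i=1,2),\\ |h^k-h(u^j,p^j)|&\le\epsilon_j,\end{aligned}\tag{9}$$

*where $j$ is the largest element not exceeding $k$ of a given $(L,P)$-schedule. Then $\|u^k-u^*\|+\|q^k-q^*\|\le\eta$ for all $k\le\bar k$.*

*Proof.* By (8) and the implicit function theorem, $\Psi_1(\cdot,p)$ has a fixed point $\hat u(p)$ that depends smoothly on $p$ near $p^*$. It is fixed by every $\Psi_l(\cdot,p)$. Choose a norm in which $\Psi_P(\cdot,p)$ is a contraction near $u^*$, uniformly for $p$ near $p^*$. Let $E_j$ be the distance from $u^j$ to $\hat u(p^j)$ in that norm.

Let $j<j'$ be consecutive elements of the schedule, so that $j'-j\le L$. Suppose that $(u^j,p^j)$ lies in a sufficiently small fixed neighborhood of $(u^*,p^*)$. Induction on $k$ in (9) gives, for $j\le k\le\min\{j',\bar k\}$,

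$$u^k-\hat u(p^j)=O(E_j+\epsilon_j),\qquad q^k-q^j=O(E_j^2+\epsilon_j),$$

$$u^k=\Psi_{k-j}(u^j,p^j)+O(E_j^2+\epsilon_j).$$

Hence $E_{j'}\le C(E_j+\epsilon_j)$. If $j'-j=P$, then moreover $E_{j'}\le\varrho E_j+C\epsilon_j$ with a fixed $\varrho<1$, the quadratic term being absorbed.

At most $L$ intervals precede $j^*$, and $\sum_k\epsilon_k=O(\eta_0)$. Thus, as long as the neighborhood has not been left, $\sum_jE_j=O(\eta_0)$, and consequently $q^k-q^*$ and $u^k-u^*$ are $O(\eta_0)$. For small $\eta_0$ the neighborhood is never left, and the claim follows. □

In Proposition 3.1, the first constrained variable drives the free variables and the second one measures them. We close this section by showing that one variable cannot do both. This fact is not used later.

**Proposition 3.3** *Suppose that only $w_1$ is constrained, so that $D=\operatorname{diag}(d,0,\dots,0)$, and that the trailing block $R$ of $G^*$ of order $N-1$ has a negative eigenvalue. Then, at every equilibrium, $J_1$ has a real eigenvalue larger than one.*

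*Proof.* Scale so that $h^*=u_1^*=1$, and let $(a,g^T)$ be the first row of $G^*$. Rotate the free variables so that $R=\operatorname{diag}(\rho_j)$ and $g$ has at most one nonzero entry per eigenspace.

A coordinate with $g_j=0$ does not influence the others in (7). It contributes the eigenvalue $2/(1+\rho_j)$, which proves the claim if $\rho_j<0$. Otherwise delete all such coordinates. Then $-\frac12<\rho_1<\rho_2<\cdots$, $\rho_1<0$, and the free components of $u^*$ are $g_j/(1-\rho_j)$.

Let $\vartheta:=\partial h/\partial u_1$. Equation (6) and the condition $\lambda_{\min}(G^*+D/\gamma)=-\frac12$ give

$$\frac{\gamma+1}{\gamma}\,d+\frac32=\frac32\sum_j\frac{g_j^2}{(\rho_j+\frac12)(1-\rho_j)},\qquad \vartheta=\frac{4d/\gamma}{1+\sum_jg_j^2/(\rho_j+\frac12)^2}.\tag{10}$$

By (7), $2/\lambda$ is an eigenvalue of $J_1$ whenever $\lambda$ is a root of the polynomial $\chi(\lambda)\prod_j(1+\rho_j-\lambda)$, where

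$$\chi(\lambda):=a+1+d-\lambda\Big(1+\frac\vartheta2\Big)-\sum_j\frac{g_j^2\,n_j(\lambda)}{1+\rho_j-\lambda},\qquad n_j(\lambda):=1-\frac{\lambda\vartheta}{2(1-\rho_j)}.$$

Since $S\succ0$, we have $\chi(0)>0$. If $n_1(1+\rho_1)\ge0$, there is a root in $(0,1+\rho_1]$.

Otherwise $\vartheta>2$. Then there is a second eigenvalue $\rho_2<1$, for if not, (10) would give $\vartheta<3/(\gamma+1)$. Now $n_2(1+\rho_2)<0$ as well, so $\chi$ changes sign in $(1+\rho_1,1+\rho_2)$. In both cases there is a root in $(0,2)$. □

## 4 Convergence Analysis

### 4.1 Convergence from an Open Set

We now embed a stable equilibrium in a problem of the form $(P)$. The feedback works only if the shift keeps being refreshed. To force this we add variables $v_j\ge0$ with positive cost, whose ratios $\pi_i^k$ blow up.

Fix an equilibrium with $\min\{d_1^*,d_2^*\}>h^*>2\sigma$, a number $c_0\in(0,z_{\rm u})$, and $M\ge1$. Let $x=(v,w)\in\mathbb R^M\times\mathbb R^N$. Let $H$ be symmetric, with trailing $N\times N$ block $G$ and $\|H-\operatorname{diag}(0,G^*)\|\le\eta$. For $\delta>0$ consider

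$$\begin{aligned}\text{minimize }\ &\tfrac12\langle x,Hx\rangle+c_0\textstyle\sum_jv_j\\ \text{s.t. }\ &0\le v_j\le1,\\ &0\le\omega_iw_i\le\omega_i&&(i=1,2),\\ &-\omega_i\le\omega_iw_i\le\omega_i&&(i\ge3),\end{aligned}\tag{11}$$

where $\omega_i:=\delta d_i^*u_i^*/c_0$ for $i=1,2$ and $\omega_i:=\delta h^*\|u^*\|/c_0$ for $i\ge3$. These row scalings will allow us to take $z^0=c_0e$.

The origin is a KKT point. The constraints $v_j\ge0$, called the *clocks*, have multiplier $c_0$. The lower bounds on $w_1,w_2$, numbered $1$ and $2$, have multiplier zero. The other constraints are inactive and are called *remote*. The reduced Hessian is the trailing $r\times r$ block of $G$.

Let $\kappa:=\frac12$ for A1 and $\kappa:=\min\{\frac12,\nu-2\}$ for A2. Put

$$\delta_k:=2^{-k}\delta,\qquad u^k:=w^k/\delta_k,\qquad q_i^k:=z_i^ks_i(x^k)/\delta_k^2\quad(i=1,2).$$

We say that iterate $k$ is *regular* if

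- (a) $\|u^k-u^*\|+\|q^k-q^*\|\le\eta$;
- (b) $v_j^k\le\delta_k^2$ for all $j$, and the clock multipliers are within $\delta_k^\kappa$ of $c_0$;
- (c) the remote multipliers are at most $2^{-k}z_{\rm u}$.

Below, $\eta$ is taken small first, independently of $M$, and $\delta$ is then taken small. Constants in $O(\cdot)$ do not depend on $k$, $\delta$, $H$ or the initial pair. A term $o(1)$ is one that these choices make uniformly small. For instance, (a) gives $z_i^k=(1+o(1))c_02^{-k}$ for $i=1,2$.

The following lemma covers both algorithms.

**Lemma 4.1** *Let $\eta$ and then $\delta$ be small enough, and suppose that iterates $0,\dots,k$ are regular. Then (b) and (c) hold at $k+1$. The left-hand sides of (9) are $O(\delta_k^\kappa)$, $O(\delta_k^\kappa)$ and $O(\delta_j^\kappa)$, where $j\le k$ is the latest refresh. Moreover, componentwise,*

$$v^{k+1}=(1+O(\delta_k^\kappa))\,\mu^k/c_0+O(\delta_k^\kappa)\,v^k.\tag{12}$$

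*Proof.* *The shift.* The matrices $\pi_i^ka_ia_i^T$ are diagonal. Constraints $1$ and $2$ contribute $D:=D(u^k,q^k)$ to the $w$-block. Each clock contributes at least $c_0/(2\delta_k^2)$ to its diagonal entry. By (c), the remote constraints contribute $O(\delta_k)$ to the $w$-block and $O(1)$ to the $v$-block. The ratios $\pi_i^k$ of the clocks and of constraints $1,2$ exceed $1$.

At the refresh $j$, the matrix in (1) thus has $w$-block $G+D(u^j,q^j)/\gamma+O(\delta_j)$, bounded off-diagonal blocks, and a $v$-block bounded below by a positive multiple of $\delta_j^{-2}I$. The cross term in its quadratic form is $O(\delta_j\|w\|^2+\|v\|^2/\delta_j)$. Hence its leftmost eigenvalue is $-\frac12h(u^j,p^j)+O(\delta_j)$, which is less than $-\sigma$. Therefore

$$h^k=h(u^j,p^j)+O(\delta_j)=h^*+o(1).$$

*The direction.* Drop the superscript $k$, and consider (2) with any nonnegative $\mu=O(\delta_k^{2+\kappa})$. Let $z_*$ and $\zeta_*$ belong to the clock on a variable $v_l$. The equations for that variable give

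$$\zeta_*=c_0+O(\delta_k+\|\Delta x\|),\qquad z_*\Delta v_l=\mu-v_l\zeta_*.$$

Thus $\Delta v=O(\delta_k^2(1+\|\Delta x\|))$. Eliminating $\zeta$ from the other equations gives

$$(G+hI+D+O(\delta_k))\Delta w=-Gw+O(\delta_k^2+\|\Delta v\|+\mu/\delta_k).$$

The matrix on the left is $S+o(1)$. It follows that $\Delta x=O(\delta_k)$, $\Delta v=O(\delta_k^2)$, $\zeta_*=c_0+O(\delta_k)$, and

$$\frac{\Delta w}{\delta_k}=-(G+hI+D)^{-1}Gu+O(\delta_k^\kappa)=-\frac{u^*}2+o(1),\tag{13}$$

$$v_l+\Delta v_l=\mu/z_*+O(\delta_k^\kappa)\,v_l.\tag{14}$$

Taking $\mu=0$ shows that $\Delta x^{\rm a}$ is nonzero and $O(\delta_k)$. Hence $\mu^k=O(\delta_k^{2+\kappa})\min_iz_i$, and the estimates apply to the direction actually used.

*The step size.* By (13), constraints $1$ and $2$ allow a step $2+o(1)$. The remote constraints allow a step at least of order $1/\delta_k$. By (14), the clocks allow a step of at least $1-O(\delta_k^\kappa)$.

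The additional cap in A2 is inactive. Indeed, $\Delta v_l\le\mu/z_*$ and (13) give

$$-\langle\nabla f(x),\Delta x\rangle-\langle\Delta x,H\Delta x\rangle\ge h\|\Delta w\|^2-O(\delta_k^{2+\kappa})>0 .$$

Thus $t=1-O(\delta_k^\kappa)$. Now (13) gives the first estimate in (9), and (14) gives (12). In particular $v_l^{k+1}=O(\delta_k^{2+\kappa})\le\delta_{k+1}^2$.

*The multipliers.* For $i=1,2$, equation (2) yields

$$\zeta_i=z_i\Big(-\frac{\Delta w_i}{w_i}+\frac{\mu}{q_i\delta_k^2}\Big)=z_i\Big(1-\frac{u_i^{k+1}}{2u_i^k}+O(\delta_k^\kappa)\Big)=(1+o(1))\,c_02^{-k-1}.\tag{15}$$

The remote slacks are bounded below by a positive multiple of $\delta$, so

$$\zeta_i=O(\delta_k)\,z_i\qquad(i\text{ remote}).\tag{16}$$

The floor is therefore $O(\delta_k^2)$. Neither it nor $z_{\rm u}$ affects the multipliers of the clocks or of constraints $1,2$. This proves (b), and (15) gives the second estimate in (9). Finally, the new remote multipliers are $O(\delta_k)$, which proves (c). □

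By (6), $h^*<\|G^*\|$. The shifts above thus also respect the bound $\|H\|_{\rm F}+\sigma$ imposed in [AT07].

**Theorem 4.2** *Fix any parameter values for Algorithm A1, a number $c_0\in(0,z_{\rm u})$, and an $r\times r$ diagonal matrix $R$ with distinct nonzero entries. There is a problem (11) in $r+3$ variables, satisfying Assumptions 1 and 2, whose reduced Hessian at the KKT point $0$ is $R$, and there is a strictly feasible $\bar x$, such that the following hold.*

*(i) From every initial pair in a neighborhood of $(\bar x,c_0e)$, the iterates converge to $0$, with $\|x^k\|$ of exact order $2^{-k}$.*

*(ii) Statement (i) persists, with the same neighborhood, under all sufficiently small symmetric perturbations of $H$.*

*(iii) If $c_0=0.1$, then rule (4) returns $z^0=c_0e$ for all $x^0$ near $\bar x$.*

*Proof.* Take $M=1$ and an equilibrium from Proposition 3.1 with $P=1$. Choose $\eta$ as in Lemma 4.1, and $\eta_0$ from Lemma 3.2 with $L=1$. Let $\|H-\operatorname{diag}(0,G^*)\|<\eta_0$.

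We have $q_i^0=(z_i^0/c_0)\,d_i^*u_i^*u_i^0$. Hence there is $\eta_1>0$ such that, for small $\delta$, the conditions

$$\|w^0/\delta-u^*\|<\eta_1,\qquad0<v_j^0<\delta^2,\qquad\|z^0-c_0e\|_\infty<\delta^\kappa\tag{17}$$

make iterate $0$ regular and imply the initial condition of Lemma 3.2.

Suppose that iterates $0,\dots,k$ are regular. By (12) with $\mu^k=0$, each step multiplies the ratio of a clock by more than $\gamma$. So every iteration is a refresh. For small $\delta$, the errors in Lemma 4.1 are below the bounds in (9). Lemma 3.2 then gives (a) at $k+1$, and Lemma 4.1 gives (b) and (c). Hence all iterates are regular, which proves (i) and (ii).

Assumption 1 holds for any box. Assumption 2 holds when all principal minors of $H$ are nonzero, since the relative interior of each face then contains at most one stationary point. Among symmetric matrices with trailing block $R$, each principal minor is a nonzero polynomial, as $\operatorname{diag}(I,R)$ shows. So a suitable $H$ exists.

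Finally, the two entries of $z'$ belonging to a variable are plus and minus its partial derivative divided by twice its row scale. By (6), their absolute values under (17) are $c_0(h^*+d_i^*)/(2d_i^*)+o(1)$ for $w_1,w_2$, and at most $c_0/2+o(1)$ for the other variables. All are less than $c_0$, which proves (iii). □

When $R$ is negative definite, the limit is the strict maximizer of $f$ over an $r$-dimensional face, and it lies in the relative interior of that face.

### 4.2 Convergence with Probability Close to One

The set (17) is small. We now use many clocks, and a few more constraints, to concentrate the volume of the feasible set on it.

**Theorem 4.3** *Consider Algorithm A1 with $\underline z<0.05$, $z_{\rm u}>0.1$, and $z^0$ given by (4). For every $\varepsilon>0$ and $r\ge1$ there is a problem $(P)$ on a polytope, satisfying Assumptions 1 and 2, with the following properties. The origin is a KKT point with a negative definite reduced Hessian of order $r$. If $x^0$ is drawn uniformly from the polytope, then $x^k\to0$ with probability at least $1-\varepsilon$.*

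*Proof.* Take $c_0=0.1$ and $R$ negative definite. Choose the equilibrium and $\eta,\eta_0,\eta_1$ as in the preceding proof; none of these depends on $M$. Add to (11) the $2N$ *roof* constraints

$$\omega_0\Big(\sum_jv_j/\delta^2-T_{i,\pm}(w/\delta)\Big)\le0,\qquad T_{i,\pm}(U):=b_{i,\pm}\pm\alpha(U_i-u_i^*).$$

Here $0<\omega_0\le\delta^5$, and for now $b_{i,\pm}=1$. Choose $\alpha>0$ so small that $T_{i,\pm}(U)\in(0.9,1.1)$ whenever $\|U\|\le2\|u^*\|$, and

$$8N\alpha^2z_{\rm u}^2\|u^*\|^2<c_0/4.\tag{18}$$

*Volume.* Put $V:=v/\delta^2$, $U:=w/\delta$, and $T:=\min T_{i,\pm}=1-\alpha\|U-u^*\|_\infty$. For small $\delta$, the feasible set in these coordinates is

$$Q:=\Big\{(V,U):\ V\ge0,\ U_1,U_2\ge0,\ \sum_jV_j\le T(U)\Big\},$$

and the original remote constraints are nowhere active on it. The polytope $Q$ does not depend on $\delta$.

Under the uniform distribution on $Q$, the density of $U$ is proportional to $T(U)^M$ on a fixed compact set. The function $T$ has its unique maximum at the interior point $u^*$. Fix $M$ so large that $\|U-u^*\|<\eta_1$ with probability greater than $1-\varepsilon/2$.

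A linear dependence among active rows must involve a roof, and it then imposes one of finitely many nontrivial affine relations on the $b_{i,\pm}$. Decrease these numbers slightly so as to avoid all such relations, while keeping the strict inequalities above. Then Assumption 1 holds.

Choose $s_0>0$ such that, with probability greater than $1-\varepsilon$, the point is strictly feasible and satisfies

$$\|U-u^*\|<\eta_1,\qquad\sum_jV_j\le T(U)-s_0.\tag{19}$$

Choose $H$ close to $\operatorname{diag}(0,G^*)$ and nonsingular on the tangent space of every face. Then Assumption 2 holds, and the reduced Hessian at $0$ is negative definite.

*Initial multipliers.* The matrix $A$ has full column rank without the roofs. So, for fixed $\delta$, the vector $z'$ is continuous in $\omega_0$ at $0$, uniformly over the polytope. By the last step of the preceding proof, for small $\omega_0$ rule (4) gives $z^0=c_0e$ at all points satisfying (19). Thus (17) holds there.

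*The iteration.* It remains to check that Lemma 4.1 survives, with the roofs included in (c). The roofs enter its proof in three places.

First, a roof has $\|a_i\|=O(\omega_0/\delta^2)$. Its slack is at least $\omega_0s_0$ at $k=0$, and at least $0.8\,\omega_0$ afterwards, as the next step shows inductively. Hence $\pi_i^ka_ia_i^T=O(z_i^k\omega_0/\delta^4)=O(\delta_k)$. The estimates for the shift and the direction are unchanged.

Second, by (13) and (14), the roof slacks at $x^k+\Delta x$ lie in $[0.8\,\omega_0,1.2\,\omega_0]$. So the roofs allow a step larger than one, and still $t=1-O(\delta_k^\kappa)$. By (12), their slacks at $x^{k+1}$ lie in the same interval.

Third, a roof has

$$\zeta_i=z_i^k\big(1-s_i(x^k+\Delta x)/s_i(x^k)\big)\le z_i^k/2 ,$$

but a negative $\zeta_i$ may raise the floor. At $k=0$ the floor is at most $\underline z<c_0/2$. For $k\ge1$, (12) gives $V^k=O(\delta^\kappa4^{-k})$, and (13) gives $\|\Delta w\|/\delta\le2^{-k}\|u^*\|$. Therefore $|\zeta_i|\le2\alpha z_{\rm u}\|u^*\|2^{-k}$, and by (18) the floor is at most $c_02^{-k}/4$. In both cases, for small $\eta$ and $\delta$, the floor is below the values (15) and below $2^{-k-1}z_{\rm u}$. So (b), (c) and (9) follow as before.

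The induction in the proof of Theorem 4.2 now gives $x^k\to0$ from every strictly feasible point satisfying (19). □

### 4.3 The Strictly Complementary Case

The constructions above use multipliers that tend to zero as fast as the iterates, and so remain sensitive to them. When all active multipliers have positive limits, the feedback vanishes to first order, and the standard cone argument of invariant manifold theory [Shu87] applies.

**Theorem 4.4** *Let $(x^*,z^*)$ be a KKT pair with linearly independent active gradients and $z_i^*>0$ for all $i\in I(x^*)$. Suppose that the reduced Hessian $R$ has $r_-\ge1$ negative eigenvalues, and put $\hat z_i:=\min\{z_i^*,z_{\rm u}\}$. There is a neighborhood $\mathcal N$ of $(x^*,\hat z)$ such that the initial pairs for which all iterates of Algorithm A1 stay in $\mathcal N$ lie in a Lipschitz graph of codimension $r_-$. For each fixed $z^0$, the corresponding points $x^0$ form a null set.*

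*Proof.* Let $\mathcal N$ be a small ball, and work on its convex subset where $x$ is strictly feasible and $z\ge0$. If the algorithm stops, keep applying its formulas, which then leave $x$ unchanged.

At a refresh in $\mathcal N$, the sum in (1) runs over $I(x^*)$, so

$$\lambda=\lambda_{\min}\Big(H+\sum_{i\in I(x^*)}a_ia_i^T/\tau_i\Big),\qquad\tau_i:=\gamma s_i(x)/z_i .$$

Here $-\|H\|\le\lambda\le\lambda_{\min}(R)<0$. For a unit eigenvector $\xi$, the eigenvalue equation and linear independence show that the numbers $\langle a_i,\xi\rangle/\tau_i$ are bounded. Along a segment in $\tau$-space, the derivative of $\lambda$ equals $-\sum_i\dot\tau_i\langle a_i,\xi\rangle^2/\tau_i^2$ almost everywhere. Thus $\lambda$ is Lipschitz in $\tau$, and it tends to $\lambda_{\min}(R)$ as $\tau\to0$. Consequently $h$ is Lipschitz in $(x,z)$, with a limit $h^*>0$ such that $R+h^*I\succ0$.

System (2) is nonsingular at $(x^*,\hat z,h^*)$. Indeed, a solution of the homogeneous system has $\Delta x$ tangent to the face and $\zeta_i=0$ for inactive $i$; then $R+h^*I\succ0$ gives $\Delta x=0$, and independence gives $\zeta=0$. So $(\Delta x,\zeta)$ is smooth in $(x,z,h)$, and it equals $(0,z^*)$ whenever $x=x^*$.

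If $I(x^*)=\emptyset$, then $t=t^*:=1$, and every iteration is a refresh. Otherwise $\bar t=\min_{i\in I(x^*)}z_i/\zeta_i$. Then $t$ is Lipschitz, with limit $t^*:=\min_{i\in I(x^*)}\hat z_i/z_i^*\in(0,1]$. For an index attaining this minimum, the slack is multiplied by $1-t\zeta_i/z_i$, which is close to zero. So again every iteration is a refresh, and the algorithm iterates a map $(x,z)\mapsto(x^+,z^+)$.

Since $t-t^*$ and $\Delta x$ are Lipschitz and vanish at the center of $\mathcal N$,

$$x^+-x^*=\hat B(x-x^*)+E(x,z),\qquad\hat B:=I+t^*\partial_x\Delta x(x^*,\hat z,h^*),$$

where the Lipschitz constant of $E$ tends to zero with the radius of $\mathcal N$. The vector $z^+$ is a Lipschitz function of $(\Delta x,\zeta)$. Its Lipschitz constant in $x$ is therefore bounded, and the one in $z$ tends to zero.

Differentiating (2) shows that $\hat B$ maps the tangent space of the face to itself and acts there as $I-t^*(R+h^*I)^{-1}R$. On the quotient, its eigenvalues are $1-t^*z_i^*/\hat z_i\in[0,1)$. So $r_-$ eigenvalues exceed $1$, and the others lie in $[0,1]$.

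Split $x=(x_{\rm I},x_{\rm II})$ accordingly. Choose $\epsilon>0$ and norms in which $\hat B$ expands the first component by at least $1+3\epsilon$ and the second by at most $1+\epsilon$. For two pairs $(x,z)$ and $(\tilde x,\tilde z)$, put

$$X:=\|x_{\rm I}-\tilde x_{\rm I}\|,\qquad Y:=\|x_{\rm II}-\tilde x_{\rm II}\|+\epsilon'\|z-\tilde z\|.$$

If $\epsilon'$ and then $\mathcal N$ are small enough, $X\ge Y$ implies $X^+\ge(1+2\epsilon)X\ge Y^+$. Two orbits that stay in $\mathcal N$ must therefore start with $X\le Y$. Hence, on such initial pairs, $x_{\rm I}$ is a Lipschitz function of $(x_{\rm II},z)$. Both claims follow. □

## 5 The Barrier-Based Algorithm

In Algorithm A2, the barrier term in (12) slows the clocks to a linear rate, and the shift is held for several iterations at a time. We show that the holding time becomes constant. Suppose that $\gamma$ is not an integer power of $2^{\nu+2}$, and define $P\ge1$ by

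$$2^{(\nu+2)(P-1)}<\gamma<2^{(\nu+2)P}.\tag{20}$$

For the values used in [AT07], $P=2$.

**Lemma 5.1** *Let $k_0:=4+\lceil\nu/\kappa\rceil$ and $L:=k_0+2P$. Let $\eta$ and then $\delta$ be small enough. As long as the iterates of Algorithm A2 on (11) are regular, its refreshes form an initial part of an $(L,P)$-schedule.*

*Proof.* By the proof of Lemma 4.1, the remote multipliers are $O(\delta_k)$ for $k\ge1$. By (16), they are $O(\delta_k^2)$ for $k\ge2$. Another application of (16), together with (13), shows that for $k\ge3$ they all equal the floor

$$\underline z^{k-1}=(1+o(1))\,\delta_k^2\|u^*\|^2 .$$

For such $k$ they are the smallest multipliers, and their ratios $\pi_i^k$ are less than $1$.

Step 1 ensures that $H+h^kI+\sum_i\pi_i^ka_ia_i^T\succeq\sigma I$. So the right-hand side of (3) is at least $(1-\theta)\sigma\|\Delta x^{\rm a}\|^2$. The quotients $\zeta_i^{\rm a}/z_i^k$ are bounded and $\nu>2$, hence $\varphi^k=\overline\varphi$. It follows that $\mu^k=(C+o(1))\delta_k^{\nu+2}$ for $k\ge3$, with $C>0$.

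For a clock variable, put $\tilde v_k:=v^k/\delta_k^{\nu+2}$. By (b) and (12),

$$\tilde v_3=O(\delta^{-\nu}),\qquad\tilde v_{k+1}=C'+o(1)+O(\delta^\kappa)\tilde v_k\quad(k\ge3),$$

with $C'>0$. Therefore $\tilde v_k=C'+o(1)$ for $k\ge k_0$. The ratio $\pi^k$ of that clock then satisfies

$$\pi^{k+l}/\pi^k=(1+o(1))\,2^{(\nu+2)l}\qquad(k\ge k_0).\tag{21}$$

If $j$ is the latest refresh not exceeding $k_0$, then $\pi^j<\gamma\pi^{k_0}$. By (20) and (21), $\pi^{k_0+2P}>\gamma^2\pi^{k_0}>\gamma\pi^j$. So a refresh occurs at some $j^*\in(k_0,L]$.

From then on, $\overline I$ consists of the clocks and constraints $1,2$. By (a), the ratios of the latter two vary only by factors $1+o(1)$. Hence, by (20) and (21), consecutive refreshes are exactly $P$ iterations apart. □

**Theorem 5.2** *Theorem 4.2 holds for Algorithm A2, for all parameter values such that $\gamma$ is not an integer power of $2^{\nu+2}$.*

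*Proof.* Take $P$ from (20), a $P$-stable equilibrium from Proposition 3.1, and $L$ from Lemma 5.1. Choose $\eta$ as in Lemmas 4.1 and 5.1, and then $\eta_0$ from Lemma 3.2. The proof of Theorem 4.2 applies, with Lemma 5.1 supplying the schedule. □

## 6 A Numerical Example

The following illustration is not needed for the theorems, and its numbers are rounded. Take $\gamma=10^3$ and

$$f(v,w)=\tfrac1{10}v+10w_1^2-\tfrac94w_2^2-\tfrac12w_3^2+(w_1+w_2)w_3 .$$

With $h^*=4$ and $u_3^*=1$, the equilibrium conditions are

$$u_1^*+u_2^*=5,\qquad d_1^*=16+\frac1{u_1^*},\qquad d_2^*=\frac1{u_2^*}-\frac{17}2,$$

$$\frac1{22+d_1^*/\gamma}+\frac1{d_2^*/\gamma-5/2}=1 .$$

They are satisfied by $u^*\approx(4.99972,\ 2.8121\cdot10^{-4},\ 1)$ and $(d_1^*,d_2^*)\approx(16.200,\ 3547.6)$. The Jacobians are as follows.

| Shift | Matrix | Characteristic polynomial | Spectral radius |
|---|---|---|---|
| constant | $B$ | $\lambda^3-2.892\lambda^2+0.542\lambda-0.001$ | $2.69$ |
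| refreshed at every step (A1) | $J_1$ | $\lambda^3-0.900\lambda^2+0.094\lambda-0.002$ | $0.78$ |
| refreshed at every second step (A2) | $J_2$ | $\lambda^3+0.026\lambda^2-0.173\lambda-0.001$ | $0.43$ |

The equilibrium is thus both $1$-stable and $2$-stable. With the constraints of (11), $\delta$ small, and the published parameter values, both algorithms converge to the origin from the set (17). The origin is the midpoint of an edge of the box, along which $f=-\frac12w_3^2$.

## 7 Conclusion

The eigenvalue-based shift of the Newton-KKT methods guarantees descent, but it also feeds information about the iterate back into the iteration. With two zero multipliers, this feedback was shown to be capable of stabilizing the approach to a strict saddle of any index. For the affine-scaling method, the resulting failure can have probability arbitrarily close to one under random initialization. Under strict complementarity, that method leaves a neighborhood of a strict saddle from almost every nearby initial pair.

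Three questions remain open. Theorem 4.4 is local: because the multipliers are clipped, we have not excluded that distant iterations map a set of positive measure onto the exceptional graph. Proposition 3.3 rules out $1$-stable equilibria with a single zero multiplier, but not other modes of convergence. Finally, our construction uses the smooth dependence of (1) on the eigenvalue, and it does not cover shifts found by trial factorizations.
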